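# Contrastive Learning with Several Positives Recovers Arbitrary Posteriors of Ambiguous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic contrastive learning is known to recover the latent posterior of an ambiguous input if the true and the predicted posteriors are both von Mises–Fisher distributions (Kirchhof et al., 2023). Occlusions, projections and discrete outputs generally produce other posteriors. We keep the spherical latent model, allow the generative process to be any Markov kernel, and let the encoder predict any distribution. Pairs are then insufficient, so we train on tuples of $n$ views linked by a tree of positive pairs. Unless the process has a hidden symmetry, every minimizer of an InfoNCE loss on a suitable tree predicts the true posteriors, up to one rotation, with Wasserstein error $O(1/n)$. This rate is optimal. It needs no injectivity, smoothness or noise model, and it applies even to inputs that consist of a single bit. We then allow hidden symmetries. Given all trees, the means, spreads and entropies of the posteriors are correct for every generative process. The full posteriors are correct for every generative process if and only if the latent dimension satisfies $D\le5$.

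## 1 Introduction

Contrastive learning can undo the process that generated the data. Zimmermann et al. (2021) showed this for latents on a sphere and an injective, deterministic generator. Kirchhof et al. (2023) turned to ambiguous inputs, which do not determine their latents. They proved that their MCInfoNCE loss recovers the posterior over the latents, including its concentration, up to a rotation.

Their theorem assumes that all true and predicted posteriors are von Mises–Fisher (vMF) distributions, and they leave multi-modal posteriors open. The restriction excludes much of what motivates the problem. A 2D projection of a 3D object confines the latent to a curve or surface. An occlusion may leave two distant explanations. A caption may only confine the latent to an irregular region. It is therefore unclear whether the correct uncertainty comes from the contrastive data or from the assumed family.

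This work answers that question without assuming a family. Pairs alone cannot determine the uncertainty: one pair distribution can be explained by inputs that carry a full bit about their latent and by inputs that carry almost nothing. This changes once an anchor has several positives, and positives have positives of their own. Such tuples determine the posteriors even when each input discards almost all information about its latent.

The only obstruction is geometric. A process can be constant along a partition of the sphere into equidistant submanifolds, which we call a hidden symmetry. Hidden symmetries never affect the amount of uncertainty that is learned. They can affect the shape of the posteriors, but only from dimension six on.

Our contributions are the following. **(1)** For every process without a hidden symmetry, $n$ views determine the posteriors to Wasserstein accuracy $O(1/n)$, and no rotation-invariant sampling design improves this rate. **(2)** For every process, trees of positives determine the posterior means, spreads and entropies. **(3)** They determine the full posteriors of every process exactly when $D\le5$.

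## 2 Related Works

**Identifiable representations.** Zimmermann et al. (2021) build on the analysis of InfoNCE (Oord et al., 2018) by Wang & Isola (2020). Noisy versions of nonlinear ICA add noise to an injective generator (Khemakhem et al., 2020; Hälvä et al., 2021). The closest results on posteriors are those of Kirchhof et al. (2023) and Sahani (2026). Sahani identifies recognition-parametrised models (Walker et al., 2023) from three views, provided that the posteriors lie in a finite-dimensional exponential family and their parameters fill an open set. Our score has the product form of those models, but we assume no family. Tosh et al. (2021) show that contrastive features contain posterior moments in topic models. Our Proposition 4.2 uses a top-eigenspace argument familiar from spectral analyses of self-supervised learning (HaoChen et al., 2021; Nicollier et al., 2026).

**Nonparametric latent variable models.** Classical results assume finitely many latent states (Allman et al., 2009; Alexandrovich et al., 2016), additive noise (Gassiat et al., 2020), or injective conditional expectation operators (Hu & Schennach, 2008). The last condition, called completeness, fails for a continuous latent whenever the input space is finite. We use the known law of the latents and need none of these conditions. The step from $r$ matching moments to Wasserstein error $O(1/r)$ is standard (Kong & Valiant, 2017). Our difficulty is to obtain moments in latent coordinates that are themselves unknown.

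**Tree statistics and equidistant partitions.** Recovering a function from its values along a random walk is known as scenery reconstruction; see Finucane et al. (2014) for finite abelian groups and Gross (2020) for tori. That tree statistics determine an invariant algebra of functions is the idea behind fractional isomorphism of graphons (Grebík & Rocha, 2022). On the sphere, we identify this algebra with a Laplacian algebra in the sense of Mendes & Radeschi (2020; 2023). Our rigidity argument uses the tensors of O'Neill (1966), as in the study of low-dimensional foliations by Gromoll & Grove (1988) and Radeschi (2012). Our counterexample uses a polynomial of Cartan (1940).

## 3 Arbitrary Generative Processes

Let $\mathcal Z=\mathcal S^{D-1}$ with $D\ge2$, and let $\sigma$ be its uniform distribution. A *generative process* is any Markov kernel $P(dx|z)$ from $\mathcal Z$ to a standard Borel space $\mathcal X$. With $z\sim\sigma$, it defines a marginal $m$ on $\mathcal X$ and posteriors $P_x$ on $\mathcal Z$. We write
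$$\bar z_P(x)=\int z\,dP_x,\qquad \Sigma=\mathbb E\big[\bar z_P(x)\bar z_P(x)^\top\big].$$

An *encoder* is any Markov kernel $x\mapsto Q_x$ from $\mathcal X$ to $\mathcal Z$. Its error is
$$\operatorname{err}(Q)=\inf_{R\in O(D)}\ \operatorname*{ess\,sup}_{x\sim m}\ W_1(Q_x,RP_x).$$
Here $W_1$ is the Wasserstein distance for the Euclidean metric, and a map written before a measure denotes the push-forward. As usual in this literature, rotations include reflections.

An *equidistant partition* divides $\mathcal Z$ into closed smooth submanifolds such that, for any two parts $L$ and $L'$, all points of $L$ have the same distance to $L'$. A part may be disconnected if its components have equal dimension. The orbits of a compact subgroup of $O(D)$ are an example, though not every example comes from a group.

**Definition 3.1** (Hidden symmetry). A process has a *hidden symmetry* if there is an equidistant partition, other than the partition into points, such that outside a null set of latents $P(\cdot|z)$ depends only on the part containing $z$.

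This is much more special than non-injectivity. Section 5 shows that a generic one-bit process has no hidden symmetry.

## 4 Contrastive Learning of Arbitrary Posteriors

### 4.1 InfoNCE on Trees of Positives

Positives are drawn as in Kirchhof et al. (2023): $z^+\sim\mathrm{vMF}(z,\kappa_{\rm pos})$ with known $\kappa_{\rm pos}>0$. Let $k(z,z^+)\propto e^{\kappa_{\rm pos}z^\top z^+}$ be this density relative to $\sigma$.

Let $\tau$ be a finite tree with at least one edge. Its root receives a uniform latent, and each child independently receives a positive of its parent's latent. Each vertex $v$ then independently emits one view $x_v\sim P(\cdot|z_v)$. An edge gives an ordinary positive pair. A *star* gives one anchor with several positives.

The encoder sees one view at a time. We score a tuple $\mathbf x=(x_v)$ by
$$s_Q(\mathbf x)=\int\prod_{uv\in\tau}k(z_u,z_v)\prod_vQ_{x_v}(dz_v).$$
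For an edge, this is the expected positivity of Kirchhof et al. (2023), up to normalization. In general it can be estimated by passing messages between Monte-Carlo samples.

Let $\mathbf x^0$ be drawn from the tree, and let $\mathbf x^1,\dots,\mathbf x^M$ be independent negative tuples with i.i.d. entries from $m$. For any fixed $M\ge1$, our loss is
$$\mathcal L_\tau(Q)=-\mathbb E\log\frac{s_Q(\mathbf x^0)}{\sum_{j=0}^Ms_Q(\mathbf x^j)}+\log\mathop{\mathbb E}_{(x,x')\sim m\otimes m}\iint k\,dQ_x\,dQ_{x'}.$$
The second term is the uniformity loss of Wang & Isola (2020). It enforces the uniform aggregate posterior that Kirchhof et al. (2023) assume.

### 4.2 Provably Learning Arbitrary Posteriors

We first characterize the minimizers. We then recover the posteriors under three successively weaker conditions. All proofs are in Appendix A.

**Proposition 4.1** (Minimizers match the tree). *An encoder minimizes $\mathcal L_\tau$ if and only if it is the posterior of a generative process whose views on $\tau$ have the same law as those of $P$.*

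We then say that $Q$ *matches* $\tau$. It also matches every subtree of $\tau$.

Call the latent *estimable* if there are bounded maps $\psi_j:\mathcal X\to\mathbb R^D$ with $\mathbb E[\psi_j(x)|z]\to z$ in $L^2(\sigma)$. These maps need not be known. The condition is weaker than completeness, which asks the same for every square-integrable function of $z$.

**Proposition 4.2** ($r$ positives give $r$ moments). *Let the latent be estimable, and let $Q$ match the star with $r\ge2$ leaves. Then there is one $R\in O(D)$ such that $Q_x$ and $RP_x$ have the same moments up to degree $r$ for almost every $x$. In particular, $\operatorname{err}(Q)\le J_D/r$ for a constant $J_D$ depending only on $D$.*

Two positives per anchor therefore give the exact posterior means and covariances.

In general, every statistic of $x$ has a nonlinear bias. Chains of positives damp different spherical harmonics at different speeds, so a combination of chain lengths can remove most of it. A *spider* consists of $r$ such chains, its legs, joined at a root.

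**Proposition 4.3** (Spiders remove the bias). *Let $\Sigma\succeq\gamma I$ with $\gamma>0$. There is a length $\ell\le C(D,\kappa_{\rm pos})\log(1/\gamma)$, depending only on $D,\kappa_{\rm pos},\gamma$, such that every encoder matching the spider with $r\ge1$ legs of length $\ell$ satisfies $\operatorname{err}(Q)\le4J_D/r$.*

The legs do not grow with $r$, so some bias remains. However, the remaining biases of the true and the learned process differ by only a fraction of the error being bounded. This makes the estimate a contraction.

If $\Sigma$ is singular, we let an entire subtree act as one input. To see when this helps, define a *tree function* as
$$z\mapsto\mathbb E\Big[\prod_{v\ne\text{root}}\psi_v(x_v)\ \Big|\ z_{\text{root}}=z\Big]$$
for a rooted tree and bounded real functions $\psi_v$. Let $\mathcal H$ be the closed span of the tree functions in $L^2(\sigma)$, and let $\mathcal B$ be the set of polynomials in $\mathcal H$. Hats denote the same objects for the process defined by $Q$. Let $\Delta$ be the Laplacian of the sphere.

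**Proposition 4.4** (Trees determine an algebra).

*(a) $\mathcal B$ is a $\Delta$-invariant algebra that is dense in $\mathcal H$.*

*(b) $\mathcal H=L^2(\sigma)$ if and only if $P$ has no hidden symmetry. This holds whenever $\Sigma\succ0$.*

*(c) If $Q$ matches every tree, then sending each tree function to its counterpart defines a unitary map $U:\mathcal H\to\hat{\mathcal H}$. It restricts to an algebra isomorphism $\mathcal B\to\hat{\mathcal B}$ that preserves integrals and commutes with $\Delta$.*

Together these give our first main result.

**Theorem 4.5** (Arbitrary posteriors are recovered at the optimal rate).

*(a) Let $P$ be any generative process without a hidden symmetry. There are a constant $C$ and, for each $n\ge2$, a tree $\tau_n$ with at most $n$ vertices such that every minimizer of $\mathcal L_{\tau_n}$ satisfies*
$$\operatorname{err}(Q)\le C/n.$$
*If $\Sigma\succeq\gamma I$ with $\gamma>0$, then $C$ and $\tau_n$ depend only on $D,\kappa_{\rm pos},\gamma$.*

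*(b) For each $n\ge2$ there are a process with estimable latent and $\Sigma=D^{-3}I$, and an encoder $Q$ that matches all trees with at most $n$ vertices, such that $\operatorname{err}(Q)\ge c_D/n$. Here $c_D>0$ depends only on $D$. The two processes give the same law of views under every rotation-invariant joint law of $n$ latents.*

### 4.3 Processes with Hidden Symmetries

We now assume nothing about $P$. The amount of uncertainty is still identified.

**Theorem 4.6** (The aleatoric uncertainty is always correct). *Let $P$ be any generative process, and let $Q$ minimize $\mathcal L_\tau$ for every tree. There are $R\in O(D)$ and a set of full $m$-measure such that, for all $x,x'$ in this set:*

*(a) $\bar z_Q(x)=R\,\bar z_P(x)$.*

*(b) The similarity $z^\top z'$ has the same law under $Q_x\otimes Q_{x'}$ as under $P_x\otimes P_{x'}$. This includes $x=x'$.*

*(c) $Q_x$ has a density if and only if $P_x$ does, and the two densities then have the same distribution under $\sigma$. Hence the entropies agree, as do the volumes of the smallest credible sets at every level.*

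The best vMF approximation to a distribution depends only on its mean. By (a), the location and concentration of this approximation are thus recovered even when the truth is not a vMF.

The full posteriors are correct if $U$ comes from a rotation. Whether it must do so depends on the dimension.

**Proposition 4.7** (Rigidity in low dimensions). *Let $D\le5$. Let $U:\mathcal B\to\hat{\mathcal B}$ be an isomorphism between unital $\Delta$-invariant algebras of polynomials on $\mathcal Z$ that preserves integrals and commutes with $\Delta$. Then there is $R\in O(D)$ with $(Uu)(Rz)=u(z)$ for all $u\in\mathcal B$ and $z\in\mathcal Z$.*

**Theorem 4.8** (All processes are identifiable if and only if $D\le5$).

*(a) Let $D\le5$ and let $P$ be any generative process. Every encoder that minimizes all $\mathcal L_\tau$ satisfies $Q_x=RP_x$ almost everywhere for one $R\in O(D)$. Moreover, if each tree is a subtree of $\tau_n$ for all large $n$, and $Q^n$ minimizes $\mathcal L_{\tau_n}$, then*
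$$\min_{R\in O(D)}\mathbb E\,W_1(Q^n_x,RP_x)\to0.$$

*(b) For every $D\ge6$, there are a process with $\mathcal X=\{\pm1\}$ and an encoder that minimizes all $\mathcal L_\tau$ but has $\operatorname{err}(Q)>0$.*

## 5 Examples

**Pairs can give the wrong uncertainty.** Let $\mathcal X=\{\pm1\}$ and $P(x|z)=(1+xh(z))/2$, where $|h|\le1$ and $h$ has mean zero. The pair law depends only on the number $\iint h(z)k(z,w)h(w)\,d\sigma\,d\sigma$. Take $h=\operatorname{sign}\cos N\theta$, where $\theta=\arg(z_1+iz_2)$. The number is then positive and tends to zero as $N\to\infty$. For large $N$ it is therefore reproduced by $\hat h=\alpha z_1$ with small $\alpha$. The true posteriors exclude half of the sphere, while this minimizer of the pair loss is almost uniform.

**One bit is generically enough.** In the same model, let $a^\top z$ and $z^\top Az$, with $A$ symmetric, be the harmonic components of $h$ of degrees one and two. Both lie in $\mathcal B$ (Appendix A.4). If $v^\top z\in\mathcal B$, then the spherical identity
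$$\langle\nabla(v^\top z),\nabla(z^\top Az)\rangle=2(Av)^\top z-2(v^\top z)(z^\top Az)$$
shows that $(Av)^\top z\in\mathcal B$. So Theorem 4.5(a) applies whenever $a,Aa,\dots,A^{D-1}a$ span $\mathbb R^D$. This holds for an open dense set of $h$, although all posterior means lie on one line.

**vMF posteriors.** Every process in the theorem of Kirchhof et al. (2023) has $\Sigma\succ0$. Otherwise some unit vector $v$ would be orthogonal to almost all locations. Then $\mathbb E[(v^\top z)^2|x]<1/D$ almost surely, contradicting the uniform marginal. Proposition 4.3 thus recovers these posteriors without restricting the encoder to their family.

## 6 Discussion

**What the data must provide.** The vMF theorem needs only pairs, whereas our results need longer tuples with a known tree structure. Theorem 4.5(b) shows that longer tuples are unavoidable once the family is dropped. Stars model multi-crop training. Deeper trees require drawing positives of positives, as in branched rollouts of a simulator.

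**Scope.** The results concern global minimizers of population losses, with a uniform latent and known $D$ and $\kappa_{\rm pos}$. The number $n$ counts views per tuple, and we do not bound how many tuples are needed. When $\Sigma$ is singular, the tree and the constant in Theorem 4.5(a) depend on the process. Theorem 4.8(a) gives convergence without a rate.

## 7 Conclusion

Correct aleatoric uncertainty can be learned from contrastive data without a parametric family of posteriors. Trees of positives determine its amount for every generative process. They determine the full posteriors at the optimal rate when there is no hidden symmetry, and for every process exactly when $D\le5$.

## A Proofs

Let $T$ be the integral operator with kernel $k$ on $L^2(\sigma)$. Let $\Pi_l$ project onto the spherical harmonics of degree $l$; through its kernel, it also acts on measures. The Funk–Hecke formula gives
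$$T=\sum_l\lambda_l\Pi_l,\qquad\lambda_l=\frac{I_{l+D/2-1}(\kappa_{\rm pos})}{I_{D/2-1}(\kappa_{\rm pos})},\qquad1=\lambda_0>\lambda_1>\dots>0.$$
The $\lambda_l$ decay faster than any power of $l$. The kernel of $\Pi_l$ is a polynomial of degree exactly $l$ in $z^\top w$, and its supremum and Lipschitz constant grow polynomially in $l$. The kernel of $\Pi_1$ is $Dz^\top w$.

For bounded $\psi$, let $f_\psi(z)=\mathbb E[\psi(x)|z]$. Bayes' rule reads
$$f_\psi\,\sigma=\int\psi(x)P_x\,m(dx).\tag{1}$$

We use the following consequence of Jackson's approximation theorem and Kantorovich duality. There is a constant $J_D$ such that probability measures on $[-2,2]^D$ with equal moments up to total degree $r\ge1$ satisfy
$$W_1\le J_D/r.\tag{2}$$

### A.1 Proof of Proposition 4.1

The latents on $\tau$ have density $\prod k(z_u,z_v)$ relative to independent uniform latents. By Bayes' rule, the views have density $s_P$ relative to independent draws from $m$. All scores are bounded above and away from zero.

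Put the positive tuple at a uniformly random position among the negatives. Given the tuples, it is at position $j$ with probability $s_P(\mathbf x^j)/\sum_is_P(\mathbf x^i)$. The first term of the loss is the cross-entropy for predicting this position. It is minimal exactly when $s_Q/s_P$ takes the same value on all $M+1$ tuples almost surely, that is, when $s_Q=cs_P$ almost everywhere for a constant $c$.

With $q=\int Q_x\,m(dx)$, the second term equals
$$\log\Big(1+\sum_{l\ge1}\lambda_l\|\Pi_lq\|^2\Big).$$
It is minimal exactly when $q=\sigma$.

The true posterior minimizes both terms, so every minimizer does. If $q=\sigma$, disintegrating $m(dx)Q_x(dz)$ gives a generative process with posterior $Q$. Its views have density $s_Q$, which forces $c=1$. Conversely, an encoder as in the statement has $q=\sigma$ and $s_Q=s_P$. ∎

### A.2 Proof of Proposition 4.2

We first record an identity for spiders. Let $Q$ match the spider with $r$ legs of length $\ell$. Let $p(t)=\sum_{j=1}^\ell p_jt^j$, let $\psi:\mathcal X\to\mathbb R^D$ be bounded, and put
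$$F=p(T)f_\psi,\qquad\hat F=p(T)\hat f_\psi.$$
Both maps are continuous.

Let $x_{i,j}$ be the $j$th view on leg $i$. Given the root latent $z$, the vectors $\sum_jp_j\psi(x_{i,j})$ have mean $F(z)$. They are independent of each other and of the root view. Using one leg per factor of a monomial, we obtain
$$\int f_\phi\,g(F)\,d\sigma=\int\hat f_\phi\,g(\hat F)\,d\sigma\tag{3}$$
for every bounded $\phi$ and every polynomial $g$ of degree at most $r$. By (1), for almost every $x$ and all such $g$,
$$\int g(F)\,dP_x=\int g(\hat F)\,dQ_x.\tag{4}$$

Now let $\ell=1$ and $f_j:=f_{\psi_j}\to z$. We may center the $\psi_j$. The star contains paths with one and two edges, so
$$\langle f_\phi,T^tf_{\phi'}\rangle=\langle\hat f_\phi,T^t\hat f_{\phi'}\rangle\qquad(t=1,2).$$
By the case $t=1$, the sequence $T^{1/2}\hat f_j$ is Cauchy in $L^2$. Its limit $h=(h_1,\dots,h_D)$ has mean zero and satisfies
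$$\langle h_a,h_b\rangle=\lambda_1\delta_{ab}/D,\qquad\langle h_a,Th_a\rangle=\lambda_1\|h_a\|^2.$$
The largest eigenvalue of $T$ on mean-zero functions is $\lambda_1$, so each $h_a$ is linear. Hence $h(z)=\lambda_1^{1/2}R^\top z$ with $R\in O(D)$.

The kernel of $T^{1/2}$ is bounded. Therefore $Tf_j/\lambda_1\to z$ and $T\hat f_j/\lambda_1\to R^\top z$ uniformly. Passing to the limit in (4) gives the equality of moments, and (2) gives the error bound. ∎

### A.3 Proof of Proposition 4.3

**(a) A filter.** Put $K=1/(D\gamma)$. Since $\operatorname{tr}\Sigma\le1$, we have $K\ge1$. Let $\varepsilon=1/(12DK^2)$, let $\eta=\min(1-\lambda_1,\lambda_1-\lambda_2)$, and define
$$p(t)=\frac t{\lambda_1}\big(1-(t-\lambda_1)^2\big)^j.$$
Then $p(\lambda_1)=1$, and for $l\ne1$,
$$0\le p(\lambda_l)\le(\lambda_l/\lambda_1)(1-\eta^2)^j.$$
For some $j=O(\log(1/\gamma))$ we thus have $p(T)=\Pi_1+\mathcal E$, where the symmetric kernel of $\mathcal E$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz in each variable. Take $\ell=2j+1$.

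**(b) Approximate coordinates.** Let $\psi=(D\Sigma)^{-1}\bar z_P$, $f=f_\psi$ and $\hat f=\hat f_\psi$. All three have Euclidean norm at most $K$. By (1), $\int fz^\top d\sigma=I/D$, so $\Pi_1f=z$.

Write $\Pi_1\hat f=Bz$. Replacing $Q$ by $R^\top Q$ preserves matching and replaces $B$ by $BR$. By the polar decomposition, we may assume that $B$ is symmetric and positive semidefinite. The maps in (3) are now
$$F=z+\mathcal Ef,\qquad\hat F=Bz+\mathcal E\hat f.$$

**(c) The two maps are close.** Let $\delta=\operatorname{ess\,sup}_xW_1(P_x,Q_x)\le2$. By (1) and the Lipschitz bound on the kernel,
$$\|\mathcal Ef-\mathcal E\hat f\|_\infty\le K\varepsilon\delta.$$
Equation (3) with linear $g$ gives $\int fF^\top d\sigma=\int\hat f\hat F^\top d\sigma$. Since $\mathcal E$ is self-adjoint, this rearranges to
$$\frac{B^2-I}D=\int f\,(\mathcal Ef-\mathcal E\hat f)^\top d\sigma+\int(\mathcal Ef-\mathcal E\hat f)\,\hat f^\top d\sigma.$$
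As $B\succeq0$, we get $\|B-I\|\le\|B^2-I\|\le2DK^2\varepsilon\delta=\delta/6$. Together with $K\varepsilon\le1/24$, this yields
$$\|F-\hat F\|_\infty\le\delta/4.$$

**(d) Contraction.** The map $\mathcal Ef$ is bounded by $1/24$ and is $1/24$-Lipschitz. So $|F(z)-F(w)|\ge|z-w|/2$, and both $F$ and $\hat F$ take values in $[-2,2]^D$. By (4) and (2), for almost every $x$,
$$W_1(P_x,Q_x)\le2W_1(FP_x,FQ_x)\le2W_1(FP_x,\hat FQ_x)+\frac\delta2\le\frac{2J_D}r+\frac\delta2.$$
Taking the essential supremum gives $\delta\le4J_D/r$. ∎

### A.4 Proof of Proposition 4.4

**(a)** Let $\mathcal A$ be the span of the tree functions. It contains $1$ and every $Tf_\psi$, and its elements are bounded. Gluing two trees at their roots shows that $\mathcal A$ is closed under products. Adding a new root shows that it is closed under $T$.

The $\lambda_l$ are distinct isolated points of the spectrum, so each $\Pi_l$ is a norm limit of polynomials in $T$ and preserves $\mathcal H$. Hence $\mathcal B$ is the algebraic sum of the spaces $\Pi_l\mathcal H$. It is therefore dense in $\mathcal H$ and $\Delta$-invariant. Also $\Pi_lf_\psi=\lambda_l^{-1}\Pi_lTf_\psi\in\mathcal B$, so $f_\psi\in\mathcal H$.

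By approximation, $\mathcal A\mathcal H\subseteq\mathcal H$. For $u\in\mathcal B$ this gives $u\mathcal A\subseteq\mathcal H$. Since $u$ is bounded, a second approximation gives $u\mathcal H\subseteq\mathcal H$. Thus $\mathcal B$ is an algebra.

**(b)** A unital subalgebra of $\mathbb R[z_1,\dots,z_D]$ is *Laplacian* if it contains $|z|^2$ and is invariant under the Euclidean Laplacian. Such an algebra contains the homogeneous and harmonic components of its elements. We use the following theorem (Mendes & Radeschi, 2020, Theorem A, combined with the maximality theorem of Mendes & Radeschi, 2023; see also Lin et al., 2025).

> The common level sets on $\mathcal Z$ of a Laplacian algebra form an equidistant partition, and every equidistant partition arises in this way.

Suppose $\mathcal H\ne L^2$. By Stone–Weierstrass, $\mathcal B$ does not separate points. Consider the span of all $|z|^{2j}u$, where $u$ is a homogeneous harmonic polynomial whose restriction lies in $\mathcal B$. By (a), this is a Laplacian algebra with the same level sets on $\mathcal Z$ as $\mathcal B$. These level sets form a nontrivial equidistant partition. Each $f_\psi$ is an almost-everywhere limit of elements of $\mathcal B$, so it is constant on the parts outside a null set. Applying this to a countable family of $\psi$ that determines measures on $\mathcal X$ gives a hidden symmetry.

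Conversely, take a hidden symmetry with Laplacian algebra $\mathcal C$. Let $\mathcal H'$ consist of the $L^2$ functions that are constant on its parts outside a null set. By the theorems of Lusin, Tietze and Stone–Weierstrass on the compact quotient, $\mathcal H'$ is the closure of $\mathcal C|_{\mathcal Z}$. So it is $T$-invariant. It contains all $f_\psi$ and is closed under products of bounded functions, so $\mathcal H\subseteq\mathcal H'$. Its linear functions lie in $\mathcal C$ and hence do not separate points. Thus $\mathcal H\ne L^2$.

Finally, if $\Sigma\succ0$, then A.3(b) shows that $\mathcal B$ contains all linear functions, and hence all polynomials.

**(c)** Let $a$ be a linear combination of tree functions, and let $\hat a$ be the same combination for $Q$. Gluing roots expresses $\int a^2d\sigma$ through expectations of views on trees. So $\|a\|=\|\hat a\|$.

Thus $a\mapsto\hat a$ is a well-defined isometric algebra isomorphism that fixes $1$ and commutes with $T$. Its unitary extension $U$ commutes with every $\Pi_l$. It therefore preserves integrals, maps $\mathcal B$ onto $\hat{\mathcal B}$, and commutes with $\Delta$ there. The two approximations in (a), carried out on both sides, give $U(uv)=Uu\cdot Uv$ on $\mathcal B$.

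Since $T$ is injective and $UTf_\psi=T\hat f_\psi$, we also obtain
$$Uf_\psi=\hat f_\psi.\tag{5}$$
∎

### A.5 Proof of Theorem 4.5

**(a)** If $\Sigma\succeq\gamma I$, the claim follows from Proposition 4.3, since the spider has $r\ell+1$ vertices. Small $n$ are covered by $W_1\le2$.

In general, Proposition 4.4(b) gives $\mathcal H=L^2$. So there are tree functions $h_1,\dots,h_D$ for which the vectors $\int h_az\,d\sigma$ are linearly independent. Glue their trees at the root to obtain a tree $\tau_0$. Regard the tuple $y$ of views on $\tau_0$ as one input generated by the root latent.

Each $h_a$ equals $\mathbb E[\Psi_a(y)|z]$ for a bounded $\Psi_a$, and
$$\int h_az\,d\sigma=\mathbb E[\Psi_a(y)\,\bar z_P(y)].$$
Hence the matrix $\Sigma$ of this enlarged process is positive definite. Let $\ell$ be its leg length from Proposition 4.3.

Identify every vertex of the spider with the root of its own copy of $\tau_0$. The resulting tree has $|\tau_0|(r\ell+1)$ vertices. If $Q$ matches it, then the enlarged process of $Q$ matches the spider. So there is one $R$ with $W_1(Q_y,RP_y)\le4J_D/r$ for almost every $y$.

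Both processes give $y$ the same law. Moreover, $P_x=\mathbb E[P_y\mid x_{\rm root}=x]$, and likewise for $Q$. Convexity of $W_1$ gives $\operatorname{err}(Q)\le4J_D/r$. Take $r$ as large as $n$ allows.

**(b)** Let $N=n+1$ and $\theta=\arg(z_1+iz_2)$. On $\mathcal X=\{1,\dots,D\}\times\{\pm1\}^2$, define
$$P^\varphi\big((j,a,b)\mid z\big)=\frac1{4D}(1+az_j)\big(1+b\cos(N\theta+\varphi)\big).$$
Since $N\ge3$, the marginal is uniform and the posterior mean is $ae_j/D$. Hence $\Sigma=D^{-3}I$. The latent is estimable because $\mathbb E[Dae_j|z]=z$.

Take any rotation-invariant law of $n$ latents, and expand the probability of a tuple of views in powers $e^{it\varphi}$, $t\in\mathbb Z$. Rotate all latents by an angle $\alpha$ in the $(z_1,z_2)$-plane. In a term with index $t$, the factors coming from the cosines acquire the phase $e^{itN\alpha}$. The remaining factors form a trigonometric polynomial in $\alpha$ of degree at most $n<N$. Averaging over $\alpha$ removes every term with $t\ne0$. So the law of the views does not depend on $\varphi$.

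Let $P=P^0$, and let $Q$ be the posterior of $P^\pi$. The function $u=|z_1+iz_2|\cos(N\theta)/N$ is $1$-Lipschitz, so
$$W_1(P_x,Q_x)\ge\Big|\int u\,d(P_x-Q_x)\Big|=\frac1N\int|z_1+iz_2|\,d\sigma\ge\frac2{DN}.$$
Fix $R$ and let $\delta=\max_xW_1(Q_x,RP_x)$. Comparing means gives $|Re_j-e_j|\le D\delta$ for each $j$, so $\|R-I\|\le D^{3/2}\delta$. The triangle inequality yields $2/(DN)\le(1+D^{3/2})\delta$. ∎

### A.6 Proof of Theorem 4.6

By (1), $\int\psi(x)\,\Pi_lP_x\,m(dx)=\Pi_lf_\psi\in\mathcal B$ for all bounded $\psi$. The range of $\Pi_l$ is finite-dimensional. Together with (5), this gives a set of full measure on which, for all $l$,
$$\Pi_lP_x\in\mathcal B,\qquad U\Pi_lP_x=\Pi_lQ_x.\tag{6}$$

**(a)** We have $\Pi_1P_x(z)=D\,\bar z_P(x)^\top z$. On the linear functions in $\mathcal B$, the map $U$ is an isometry between two subspaces of $\mathbb R^D$. Extend it to $R\in O(D)$.

**(b)** The integral of the kernel of $\Pi_l$ against $P_x\otimes P_{x'}$ is $\langle\Pi_lP_x,\Pi_lP_{x'}\rangle$. By (6), it is the same for $Q$. These kernels span the polynomials in $z^\top z'$, whose expectations determine its law.

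**(c)** Let $\rho=(u_1,u_2,\dots)$ list a basis of $\mathcal B$, and let $\hat\rho=(Uu_1,Uu_2,\dots)$. By (6), $\int u\,dP_x=\int Uu\,dQ_x$ for all $u\in\mathcal B$. Since $U$ is multiplicative and each coordinate is bounded, comparing moments gives
$$\rho P_x=\hat\rho Q_x=:\nu_x,\qquad\rho\sigma=\hat\rho\sigma=:\nu.$$
Every $f_\psi$ is almost everywhere a function of $\rho$. So $x$ and $z$ are conditionally independent given $\rho(z)$, and for almost every $x$,
$$P_x=\int\sigma(\cdot\mid\rho=t)\,\nu_x(dt).$$
Hence $P_x\ll\sigma$ if and only if $\nu_x\ll\nu$, and its density is then $(d\nu_x/d\nu)\circ\rho$. The same holds for $Q_x$ with $\hat\rho$. Both $\rho$ and $\hat\rho$ have law $\nu$ under $\sigma$, which proves the claim. ∎

### A.7 Proof of Proposition 4.7

We show that the two algebras define Riemannian submersions onto a common base. We then show that, for $D\le5$, the data on the base determine a fiber up to rotation.

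**(a) A common base.** Put
$$\Gamma(u,v)=\langle\nabla u,\nabla v\rangle=\tfrac12\big(\Delta(uv)-u\Delta v-v\Delta u\big).$$
The algebra $\mathcal B$ is closed under $\Gamma$, and $U$ commutes with $\Gamma$.

Let $c$ be the largest number of elements of $\mathcal B$ whose gradients are linearly independent somewhere. The map $U$ preserves Gram determinants, so $\hat{\mathcal B}$ has the same $c$. If $c=0$, both algebras consist of constants and we are done.

Otherwise choose $y=(y_1,\dots,y_c)$ in $\mathcal B$ and a point $z_0$ at which $G=\det(\Gamma(y_i,y_j))$ is nonzero. Put $\hat y=Uy$. Define $\rho$ and $\hat\rho$ as in A.6. They are continuous and have the same law under $\sigma$. Their compact images equal the support of this law, so there is $\hat z_0$ with $\hat\rho(\hat z_0)=\rho(z_0)$. Let $L$ and $\hat L$ be the connected components through $z_0$ and $\hat z_0$ of the level sets of $\rho$ and $\hat\rho$.

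On $L$ we have $G\ne0$. By the maximality of $c$, in a submersion chart for $y$ around any point of $L$, every $u\in\mathcal B$ is an analytic function $\varphi_u(y)$. So $L$, and likewise $\hat L$, is a compact connected submanifold of dimension
$$d=D-1-c.$$

The partial derivatives of $\varphi_u$ are computed by the operators
$$u\mapsto\sum_j\big(\Gamma(y,y)^{-1}\big)_{ij}\,\Gamma(y_j,u).$$
These act on $\mathcal B[1/G]$ and commute with $U$. Comparing Taylor coefficients, one germ $\varphi_u$ satisfies $u=\varphi_u(y)$ near all of $L$ and $Uu=\varphi_u(\hat y)$ near all of $\hat L$.

Apply this to $\Gamma(y_i,y_j)$ and $\Delta y_i$. It follows that, near $L$ and $\hat L$, the maps $y$ and $\hat y$ are Riemannian submersions onto the same Riemannian manifold $N$. They also carry $\Delta$ to the same differential operator on $N$.

**(b) Reduction to one fiber.** Choose an orthonormal frame on $N$ whose covariant derivative vanishes at $y(z_0)$. Let $X_a$ and $\hat X_a$ be its horizontal lifts.

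It suffices to find $R\in O(D)$ that maps an open piece of $L$ into $\hat L$ and carries each $X_a$ to $\hat X_a$ there. Indeed, horizontal geodesics project to geodesics of $N$, so $\hat y\circ R=y$ on an open subset of $\mathcal Z$. Then $(Uu)\circ R=u$ on an open set, and everywhere by analyticity.

**(c) Shared invariants.** Let a superscript $v$ denote the part tangent to the fibers. For horizontal lifts $X,Y$ and a vector $V$ tangent to a fiber, put
$$S_XV=(\nabla_VX)^v,\qquad A_XY=(\nabla_XY)^v,\qquad S_a=S_{X_a}.$$
The operator $S_X$ is symmetric, and $A_XY=-A_YX$. Along $L$, differentiation in $\mathbb R^D$ gives
$$\partial_VX_a=S_aV-\sum_b\langle A_{X_a}X_b,V\rangle X_b.\tag{7}$$

Call a quantity *shared* if it takes one and the same constant value on $L$ and $\hat L$. For $u=\varphi\circ y$ with $\varphi$ smooth, and constant linear combinations $X,Y$ of the $X_a$, we have
$$\begin{aligned}
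\Delta u&=\Delta_N\varphi+\operatorname{tr}S_{\nabla u},\\
3|A_XY|^2&=(\sec_N(X,Y)-1)\,|X\wedge Y|^2,\\
|\operatorname{Hess}u|^2&=|\operatorname{Hess}_N\varphi|^2+2\textstyle\sum_a|A_{X_a}\nabla u|^2+\operatorname{tr}S_{\nabla u}^2,\\
X|A_XY|^2&=-4\langle S_XA_XY,A_XY\rangle\quad\text{on }L.
\end{aligned}$$
The first and third identities split the Hessian into horizontal and vertical blocks. The second is O'Neill's curvature formula. The fourth follows from his equation for three horizontal vectors and one vertical vector, which in constant curvature gives $((\nabla_XA)_XY)^v=-2S_XA_XY$ (O'Neill, 1966).

By Bochner's formula,
$$|\operatorname{Hess}u|^2=\tfrac12\Delta\Gamma(u,u)-\Gamma(u,\Delta u)-(D-2)\Gamma(u,u).$$
This is the pull-back of the same function on $N$ for both submersions. The first three identities show in turn that so are $\operatorname{tr}S_X$, $|A_XY|^2$ and $\operatorname{tr}S_X^2$. By polarization and the fourth identity, the following quantities are shared:
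$$\operatorname{tr}S_a,\qquad\operatorname{tr}(S_aS_b),\qquad|A_XY|^2,\qquad\langle S_XA_XY,A_XY\rangle.\tag{8}$$

We use them through a moving-frame argument. Suppose that $L$ and $\hat L$ have local orthonormal tangent frames $V_i$ and $\hat V_i$ such that the derivatives of $(z,V_i,X_a)$ along the $V_i$, expressed in this frame, have shared coefficients. Choose $R$ to match the two frames at one point. Along the flow of any constant combination of the $V_i$, both frames solve the same linear ODE. So $R$ satisfies (b).

**(d) The cases.** Since $c+d\le4$, we have $d=0$, $d=1$, $c=1$, or $c=d=2$.

*Case $d=0$.* Map the orthonormal basis $(z_0,X_a)$ to $(\hat z_0,\hat X_a)$.

*Case $d=1$.* Let $V$ be a unit tangent field, and write $A_XY=\beta(X,Y)V$. By (8), the polynomial $\beta(X,Y)^2$ is shared. So the bilinear form $\beta$ is determined up to sign, and it is constant by continuity. After reversing $\hat V$ if necessary, it is shared. The $S_a$ are shared scalars. Equation (7), $\partial_Vz=V$ and orthonormality now determine all coefficients of the moving frame.

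*Case $c=1$, $d\ge1$.* Write the eigenvalues of $S_1$ at a point of $L$ as $\cot\theta_i$ with $\theta_i\in(0,\pi)$. At a small distance $t$ along the normal geodesic,
$$\operatorname{tr}S_1=\sum_i\cot(\theta_i+t).$$
By (c), this function of $t$ is the same at all points of $L$ and $\hat L$. The poles and residues of its meromorphic extension determine the $\theta_i$ with multiplicity. So $L$ and $\hat L$ are hypersurfaces with the same constant principal curvatures, of which at most $d\le3$ are distinct.

We use Cartan's classification (Cartan, 1939; Cecil & Ryan, 2015, Chapter 3). In a sphere of dimension at most four, such a compact connected hypersurface, with either choice of unit normal, is an outward-oriented tube around a point, a great subsphere, or a standard Veronese surface in $\mathcal S^4$. The principal curvatures determine the radius and, up to rotation, the core. This gives $R$.

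*Case $c=d=2$.* Put $\omega=A_{X_1}X_2$. This is a tangent field on all of $L$ with shared length. By (8), the eigenvalues of each $S_a$ are shared.

Suppose first that $S_a=s_aI$ for both $a$. Then $L$ and $\hat L$ are compact and totally umbilic, so they are round two-spheres. A tangent field of constant length on a two-sphere vanishes, so $\omega=0$. By (7), $n_a=X_a-s_az$ is constant on $L$, and
$$L=\{z\in\mathcal Z:\ n_a^\top z=-s_a,\ a=1,2\}.$$
The same holds for $\hat L$. Any $R$ that maps $(z_0,X_1,X_2)$ to $(\hat z_0,\hat X_1,\hat X_2)$ then satisfies (b).

Otherwise, we may assume that $S_1$ has eigenvalues $\mu_1\ne\mu_2$. Let $V_1,V_2$ be a local orthonormal eigenframe. Write $\omega=\omega_1V_1+\omega_2V_2$, and let $b$ be the off-diagonal entry of $S_2$. We read off the following from (8):

- $\operatorname{tr}S_2$ and $\operatorname{tr}(S_1S_2)$ determine the diagonal of $S_2$, and $\operatorname{tr}S_2^2$ then determines $b^2$.
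- $|\omega|^2$ and $\langle S_1\omega,\omega\rangle$ determine $\omega_1^2$ and $\omega_2^2$.
- $\langle S_2\omega,\omega\rangle$ then determines $b\,\omega_1\omega_2$.

By continuity, $\omega_1,\omega_2,b$ are locally constant. Multiplying $\hat V_1,\hat V_2$ by signs $\epsilon_1,\epsilon_2$ multiplies $\hat\omega_1,\hat\omega_2,\hat b$ by $\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2$. The three squares and the triple product agree on $L$ and $\hat L$, so some choice of signs makes all three numbers shared.

Only the connection form $\alpha(W)=\langle\nabla_WV_1,V_2\rangle$ remains. Differentiating (7) and antisymmetrizing gives the Codazzi equation
$$(\nabla_{V_1}S_1)V_2-(\nabla_{V_2}S_1)V_1=\omega_2S_2V_1-\omega_1S_2V_2.$$
Its left side equals $(\mu_1-\mu_2)\big(\alpha(V_1)V_1-\alpha(V_2)V_2\big)$. Hence $\alpha(V_1)$ and $\alpha(V_2)$ are shared, and the moving-frame argument applies. ∎

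### A.8 Proof of Theorem 4.8

**(a)** By Propositions 4.4 and 4.7, $(Uu)\circ R=u$ on $\mathcal B$, and by density on $\mathcal H$. Equation (5) gives $\hat f_\psi\circ R=f_\psi$ for every bounded $\psi$. By (1), $Q_x=RP_x$ almost everywhere.

For the limit statement, start with any subsequence of $(Q^n)$. Since $\mathcal Z$ is compact, compactness of Young measures gives a further subsequence and an encoder $Q$ with
$$\int g\,dQ^n_x\to\int g\,dQ_x\quad\text{weakly in }L^2(m)$$
for every continuous $g$. The measures $\int\psi(x)Q^n_x\,m(dx)$ then converge weakly, and so do their finite products. As $k$ is continuous, $Q$ matches every tree. So $Q=RP$ for some $R$.

It remains to make the convergence strong. Let $(Y_j)$ be an orthonormal basis of spherical harmonics, with degrees $l(j)$. Put
$$a^n_j(x)=\lambda_{l(j)}^{1/2}\int Y_j\,dQ^n_x,$$
and define $a_j$ likewise for $Q$. These coordinates are bounded by one square-summable sequence. The pair score is $\langle a^n(x),a^n(x')\rangle$. Its $L^2(m\otimes m)$ norm is the Hilbert–Schmidt norm of $C_n=\mathbb E[a^n\otimes a^n]$. All these encoders match the edge, so $\|C_n\|=\|C\|$, where $C=\mathbb E[a\otimes a]$.

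Let $V_n=\mathbb E[(a^n-a)\otimes(a^n-a)]$. Weak convergence and dominated convergence give $\|C_n-C-V_n\|\to0$. Both $C$ and $V_n$ are positive semidefinite, so
$$\|C+V_n\|^2\ge\|C\|^2+\|V_n\|^2.$$
Hence $V_n\to0$, and every moment of $Q^n_x$ converges in $L^2(m)$. On the compact sphere, this implies $W_1(Q^n_x,Q_x)\to0$ in probability and in mean. Every subsequence has such a further subsequence, which proves the claim.

**(b)** Write $z=(u,v,w)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{D-6}$, and put
$$q=|u|^2+|v|^2,\qquad\Phi=8|u\times v|^2-q^2.$$
On $\mathcal Z$ we have $|\Phi|\le1$. In this proof, $\nabla$ and $\Delta$ are Euclidean. For $e=|u\times v|^2$, direct differentiation gives $\Delta e=4q$, $|\nabla e|^2=4qe$ and $\nabla q\cdot\nabla e=8e$. It follows that
$$\Delta\Phi=0,\quad|\nabla\Phi|^2=16q^3,\quad\nabla q\cdot\nabla\Phi=8\Phi,\quad|\nabla q|^2=4q,\quad\Delta q=12.$$
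For any polynomial $g$, the chain rule therefore gives
$$\Delta\,g(q,\Phi,w)=4q\,g_{qq}+16\Phi\,g_{q\Phi}+16q^3g_{\Phi\Phi}+12g_q+\Delta_wg.$$

The generators $q,\Phi,w$ are algebraically independent, and this operator is unchanged by $\Phi\mapsto-\Phi$. That substitution thus defines a degree-preserving automorphism $\iota$ of $\mathbb R[q,\Phi,w]$ that commutes with $\Delta$ and fixes $|z|^2=q+|w|^2$. The harmonic components of a homogeneous polynomial are given by universal expressions in $\Delta$ and $|z|^2$. So $\iota$ descends to the restrictions to $\mathcal Z$ and commutes there with every $\Pi_l$. In particular, it commutes with $T$ and preserves integrals.

On $\mathcal X=\{\pm1\}$, define
$$P(x|z)=\frac{1+x\Phi(z)}2,\qquad\hat P(x|z)=\frac{1-x\Phi(z)}2.$$
The probability of any tuple of views on any tree is the integral of an expression built from $1\pm\Phi$ by products and $T$. Applying $\iota$ shows that this probability is the same for both processes. By Proposition 4.1, the posterior $Q$ of $\hat P$ minimizes every $\mathcal L_\tau$.

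The densities of $P_x$ and $Q_x$ are $1+x\Phi$ and $1-x\Phi$. A rotation that matches them must map $\{\Phi=1\}$ onto $\{\Phi=-1\}$. Within $\mathcal Z$, these sets are
$$\begin{aligned}
\{\Phi=1\}&=\{w=0,\ |u|=|v|,\ u\perp v\}\cong SO(3),\\
\{\Phi=-1\}&=\{w=0,\ u\times v=0\}\cong(\mathcal S^1\times\mathcal S^2)/\{\pm1\}.
\end{aligned}$$
The first has a finite fundamental group and the second an infinite one. So no such rotation exists. Since $O(D)$ is compact, $\operatorname{err}(Q)>0$. ∎
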